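\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\var}{\mathsf{var}}
\newcommand{\rel}{\mathsf{rel}}
\newcommand{\eff}{\mathsf{eff}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\ram}{\mathsf{ram}}
\newcommand{\Enum}{\mathsf{RankEnum}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\on}{{\upharpoonright}}

\title{Ranked Enumeration for MSO on Trees:\\ Optimal Preprocessing for Black-Box Monotone Ranking Functions}
\author{Claude}
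\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ranked enumeration for a fixed MSO query on trees with $n$ free first-order variables, when the ranking function is given by an oracle and is only known to be monotone in each variable. We show that every such query has a computable integer exponent $e\le n/2$ that determines the cost of this task. On trees with $N$ nodes, the answers can be enumerated in ranked order with preprocessing $O(N+N^e)$ and with delay logarithmic in the number of answers already output. Conversely, even randomized algorithms need $\Omega(N^e)$ oracle calls in the worst case to find the first answer, for $e\ge1$. For a satisfiable query, the maximum number of Pareto-optimal answers is $\Theta(N^e)$.

We also determine the worst-case cost of intermediate assumptions. Suppose that subset-monotonicity holds only for a downward-closed family of sets of variables. On smooth multivalued d-DNNF circuits with a constant number of variables, we obtain logarithmic delay after preprocessing $O(|C|+|C|^\nu)$, where $\nu$ is the largest number of pairwise disjoint sets outside the family. The exponent $\nu$ is optimal in the oracle model.
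\end{abstract}

\section{Introduction}

A query with several free variables can have many more answers than the database has elements. \emph{Enumeration algorithms} address this by first preprocessing the data and then producing the answers one at a time, with a bounded \emph{delay} between outputs. On trees, every fixed query of monadic second-order logic (MSO) with free first-order variables admits linear preprocessing and constant delay~\cite{Bagan,KS,ABJM}.

In \emph{ranked enumeration}, the best answers must come first. For MSO, this problem has been studied with additive costs on words~\cite{BGJR,GMS} and on graphs of bounded treewidth~\cite{EK}, and recently with MSO-definable orders on compressed words~\cite{Lohrey}. There is a parallel line of work on conjunctive queries~\cite{DK,TGR}. Our starting point is a theorem of Amarilli, Bourhis, Capelli and Monet~\cite{ABCM}. By compiling the query to a circuit, they obtain linear preprocessing and logarithmic delay on trees for every \emph{subset-monotone} ranking function. Subset-monotonicity says that if one partial assignment is at least as good as another, then it remains so under every common extension. They ask whether a weaker guarantee could be used instead.

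The standard guarantee in top-$k$ query processing is indeed much weaker. In the model of Fagin, Lotem and Naor~\cite{FLN}, individual scores are combined by an arbitrary nondecreasing function. This allows the median, sums of products of nonnegative scores, or a learned model with monotonicity constraints. Such functions need not be subset-monotone. For instance, under the median of three scores, $(0,3)$ loses to $(1,2)$ when the third score is $0$, and wins when it is $3$. Thus a subproblem no longer has a best solution, which is what the dynamic programs of~\cite{ABCM,TGR} compute. We are not aware of earlier bounds for MSO queries under arbitrary monotone ranking functions, beyond listing all the answers.

\paragraph{Contributions.}
We determine the preprocessing time needed for monotone ranking functions, for each MSO query individually. Throughout, the query is fixed, its free variables are first-order, and the ranking function is accessed through a unit-cost oracle. We write $K$ for the number of answers already output.

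\begin{result}\label{res:main}
From an MSO query $\Phi$ on trees with $n$ free first-order variables, one can compute an integer $e\le n/2$ with the following properties. Given a tree with $N$ nodes and a monotone ranking oracle, the answers to $\Phi$ can be enumerated by nonincreasing score with preprocessing $O(N+N^e)$ and delay $O(\log(K+2))$. If $e\ge1$, every bounded-error randomized algorithm needs $\Omega(N^e)$ oracle calls in the worst case to output the first answer.
\end{result}

Hence it is decidable whether a query admits the bounds of~\cite{ABCM} for all monotone ranking oracles. Every query with at most three free variables does, and some queries with four do not.

The exponent has a combinatorial meaning. Once each variable has a preference order on the nodes, the Pareto-optimal answers form the \emph{skyline}~\cite{BKS}.

\begin{result}\label{res:sky}
For $\Phi$ and $e$ as in Result~\ref{res:main}, with $\Phi$ satisfiable, the maximum size of the skyline, over all trees with at most $N$ nodes and all preference orders, is $\Theta(N^e)$.
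\end{result}

It is known that the \emph{total} number of answers to such a query grows with a computable integer exponent; see Boja\'nczyk~\cite{Boj} for words, and Gallot, Lhote and Nguy\~{\^e}n~\cite{GLN} for trees. These results do not apply to skylines, because the preference orders are arbitrary and need not be definable in the tree. Our theorem allows any subset of the variables to be ordered, and gives back the known growth rate when none is.

Our last result covers the assumptions that lie between monotonicity and subset-monotonicity. It is stated for the circuits of~\cite{ABCM}, so it applies to all MSO queries on trees at once.

\begin{result}\label{res:circ}
Fix a set of $n$ variables and a downward-closed family $\cS$ of its subsets. Let $\nu$ be the largest number of pairwise disjoint subsets that are not in $\cS$. For ranking oracles that are subset-monotone on the members of $\cS$, ranked enumeration on a smooth multivalued d-DNNF $C$ is possible with preprocessing $O(|C|+|C|^\nu)$ and delay $O(\log(K+2))$. If $\nu\ge1$, then $\Omega(|C|^\nu)$ oracle calls are necessary in the worst case, already for the circuits of one fixed MSO query.
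\end{result}

The theorem of~\cite{ABCM} on d-DNNFs is the case $\nu=0$. If $\cS$ consists of the sets of size at most $k$, then $\nu=\lfloor n/(k+1)\rfloor$. So linear preprocessing is possible on all circuits exactly when $k\ge\lfloor n/2\rfloor$.

Result~\ref{res:circ} is proved by splitting the circuit into Cartesian products. That method cannot give Result~\ref{res:main}: some queries have $e\le1$, but need $N^{n/2}$ products of unary relations to cover their answers. For Result~\ref{res:main}, we instead show that all but $O(N^e)$ answers can be improved by moving variables simultaneously in at most $e+1$ regions of the tree. The moves are selected so that they can be inverted in logarithmic time. This organizes the answers into an implicit heap that depends only on the preference orders.

\paragraph{Paper structure.}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:circ} proves Result~\ref{res:circ}. Section~\ref{sec:mso}, which is independent of it, proves Results~\ref{res:main} and~\ref{res:sky}. Section~\ref{sec:appl} gives examples and an extension to bounded treewidth, and Section~\ref{sec:concl} lists open questions.

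\section{Preliminaries}\label{sec:prelim}

\paragraph{Assignments.}
Fix a set $X=\{x_1,\dots,x_n\}$ of variables. We assume $n\ge2$, since a heap handles a single variable. Let $D$ be a finite domain. A \emph{partial assignment} $\alpha$ maps a subset of $X$, its \emph{support}, to $D$. It is an \emph{assignment} if its support is $X$. We identify $\alpha$ with its set of \emph{singletons} $[x\to d]$, whose number is the \emph{size} of $\alpha$. The union of two partial assignments with disjoint supports is their \emph{product} $\alpha\times\beta$. We write $\alpha|_Z$ for the singletons of $\alpha$ whose variable is in $Z\subseteq X$, and $\alpha\on P$ for those whose value is in $P\subseteq D$.

\paragraph{Ranking functions.}
A \emph{ranking function} $w$ gives a real \emph{score} to each partial assignment.

\begin{definition}
The function $w$ \emph{respects} $Y\subseteq X$ if, for all $\alpha,\beta\in D^Y$ and every $\sigma$ with support disjoint from $Y$,
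\[
w(\alpha)\le w(\beta)\quad\Longrightarrow\quad w(\alpha\times\sigma)\le w(\beta\times\sigma).
\]
A \emph{guarantee} is a nonempty family $\cS\subseteq2^X$ closed under subsets, and $w$ \emph{satisfies} $\cS$ if it respects all its members. For $M\subseteq X$, we call $w$ \emph{$M$-monotone} if it respects $\{x\}$ for each $x\in M$. We call it \emph{monotone} if it is $X$-monotone.
\end{definition}

The subset-monotone functions of~\cite{ABCM} satisfy $2^X$. The model of~\cite{FLN} gives monotone functions: for maps $s_x\colon D\to\mathbb R$ and a nondecreasing $F\colon\mathbb R^n\to\mathbb R$, give score $s_x(d)$ to $[x\to d]$, score $F(s_{x_1}(\tau(x_1)),\dots,s_{x_n}(\tau(x_n)))$ to each assignment $\tau$, and score $0$ to everything else.

\paragraph{Dominance.}
Fix $M\subseteq X$ and a total order $\le_x$ on $D$ for each $x\in M$. An assignment $\tau'$ \emph{dominates} an assignment $\tau\ne\tau'$ if $\tau(x)\le_x\tau'(x)$ for all $x\in M$, and $\tau(x)=\tau'(x)$ for all $x\notin M$. This is a strict partial order. The \emph{skyline} of a set of assignments consists of its maximal elements.

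An $M$-monotone function $w$ induces such orders: compare $d$ and $d'$ by the scores of $[x\to d]$ and $[x\to d']$, breaking ties by identifiers. If $\tau'$ dominates $\tau$, then $w(\tau')\ge w(\tau)$, as one sees by changing one variable at a time.

\paragraph{Multivalued circuits.}
A \emph{smooth multivalued d-DNNF} is a directed acyclic graph of gates with a distinguished output gate. Each gate $g$ has a nonempty set of variables $\var(g)$ and computes a nonempty relation $\rel(g)\subseteq D^{\var(g)}$. There are three kinds of gates.
\begin{itemize}
\item An \emph{input gate} computes one singleton.
\item A \emph{$\times$-gate} has two inputs with disjoint variable sets, and computes their product.
\item A \emph{$\uplus$-gate} has inputs with the same variable set and pairwise disjoint relations, and computes their union. The disjointness condition is called \emph{determinism}.
\end{itemize}
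Products of other arities can be removed in linear time. The output gate has variable set $X$, and its relation is the set of \emph{answers}. The size $|C|$ counts gates and edges.

\paragraph{Trees and MSO.}
Trees are rooted, ordered, full binary, and labeled over a fixed alphabet $\Lambda$. We identify a tree $T$ with its set of nodes, and write $N=|T|$. The subtree rooted at $u$ is $T_u$. The \emph{answers} to an MSO query $\Phi(x_1,\dots,x_n)$ on $T$ are the assignments $X\to T$ that satisfy it. A partial assignment \emph{annotates} $T$ by adding to each label the set of variables mapped to that node. From $\Phi$ one can compute a complete deterministic bottom-up automaton that accepts $T$ annotated by an assignment $\tau$ if and only if $\tau$ is an answer. Moreover, satisfiability of MSO on trees is decidable~\cite{TW}.

\paragraph{Enumeration and problem statement.}
The problem $\Enum$ asks for all answers, without repetition, by nonincreasing score. Hidden constants may depend on $n$ and on the query. We use the machine model of~\cite{ABCM}: a RAM with logarithmic word size, on which tables of polynomial size are initialized lazily. Evaluating $w$ and comparing two scores take constant time. Our priority queues are those of Brodal and Okasaki~\cite{BO}. They are persistent, and support insertion, union and finding the maximum in constant time, and removal of the maximum in logarithmic time, all in the worst case.

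Both of our algorithms end with a best-first search, in the tradition of~\cite{Lawler,Eppstein}.

\begin{lemma}\label{lem:search}
Let $R$ be a set of scored items, each encoded by $O(1)$ integers bounded by $s^{O(1)}$. Suppose that in time $p\ge s$ we can compute a set of \emph{seeds} in $R$ and prepare a procedure $\Succ$ such that:
\begin{itemize}
\item given a seed or a previously returned item, $\Succ$ returns a list of items of $R$, with their scores, in time $O(\log s)$;
\item every item is reachable from a seed by $\Succ$ steps along which the score never increases.
\end{itemize}
Then $R$ can be enumerated by nonincreasing score with preprocessing $O(p)$ and delay $O(\log(K+2))$.
\end{lemma}

\begin{proof}
Insert the seeds in a priority queue. Repeatedly remove and output a maximum, and insert its successors, using a table to insert each item at most once. Consider an item not yet output, and a path to it as in the statement. The first item of that path not yet output is in the queue and has at least the same score. So the order is correct and no item is missed. The delay is $O(\log s)$. Finally, compute the first $\lceil\sqrt s\rceil$ outputs during preprocessing and store them. Once they have been output, $\log s=O(\log(K+2))$.
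\end{proof}

Both lower bounds use the following standard observation.

\begin{lemma}\label{lem:needle}
Let $H$ be a set of answers and $w_0$ a ranking function. For each $\tau\in H$, let $w_\tau$ differ from $w_0$ only at $\tau$ and have $\tau$ as its unique best answer. If an algorithm finds the best answer for each $w_\tau$ with probability at least $2/3$ using at most $q$ oracle calls, then $q+1\ge2|H|/3$.
\end{lemma}

\begin{proof}
Fix the random choices and run the algorithm on $w_0$, allowing $q$ calls. It queries or outputs at most $q+1$ members of $H$. For any other $\tau\in H$, it behaves identically on $w_\tau$, and fails. Average over the random choices.
\end{proof}

\section{Ranked Enumeration for d-DNNFs under Weaker Guarantees}\label{sec:circ}

In this section we prove Result~\ref{res:circ}. Fix a guarantee $\cS$, and let $\nu$ be the largest number of pairwise disjoint sets in $2^X\setminus\cS$.

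\begin{theorem}\label{thm:circ}
For ranking functions satisfying $\cS$, the problem $\Enum$ on a smooth multivalued d-DNNF $C$ can be solved with preprocessing $O(|C|+|C|^\nu)$ and delay $O(\log(K+2))$.

If $\nu\ge1$, there is an MSO query whose answers on any tree with $N$ nodes have such a circuit of size $O(N)$, and for which finding a best answer with probability $2/3$ requires $\Omega(N^\nu)$ oracle calls in the worst case.
\end{theorem}

For a fixed MSO query, one can test in time $O(N)$ whether there is an answer and, if so, build a smooth multivalued d-DNNF for the answers~\cite[Section~5]{ABCM}. The upper bound therefore holds on trees with $N$ in place of $|C|$.

Call a gate \emph{light} if $\var(g)\in\cS$, and \emph{heavy} otherwise. All inputs of a light gate are light.

\paragraph{Light gates.}
These are handled by the algorithm of~\cite[Section~4]{ABCM}. We recall its proof to check that our weaker assumption suffices.

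\begin{lemma}[\cite{ABCM}]\label{lem:get}
After preprocessing $O(|C|)$, every light gate $g$ has an implicit list of $\rel(g)$ sorted by nonincreasing score. Any entry can be obtained, or found not to exist, in time $O(\log|C|)$, provided that the earlier entries have been requested before.
\end{lemma}

\begin{proof}
Each gate stores the entries computed so far. A $\times$-gate keeps a queue of pairs of positions in the lists of its inputs, initially $(1,1)$. When it removes $(i,j)$, it inserts $(i,j+1)$, and also $(i+1,1)$ if $j=1$, whenever these positions exist. Scores do not increase along these steps, because $w$ respects the variable sets of both inputs.

The \emph{exits} of a $\uplus$-gate are the gates of other kinds that reach it through $\uplus$-gates only. By determinism, each exit has one such path, and the relations of the exits partition that of the gate. The gate merges their lists using a queue that holds the next unread entry of each exit.

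The initial queues are built bottom-up, with $O(1)$ persistent queue operations of constant cost per edge. A request causes $O(1)$ queue operations and $O(1)$ recursive requests, and the recursion has depth at most $2n$. All queues have polynomial size.
\end{proof}

\paragraph{Heavy gates.}
We split off a lowest heavy gate from every answer. The construction is a form of reverse-mode differentiation~\cite{BS}.

\begin{lemma}\label{lem:factor}
Let $r$ be a heavy gate. In time $O(|C|)$ we can extend $C$ with new gates, keeping it a smooth multivalued d-DNNF, and obtain an identity
\[
\rel(r)=\biguplus_{g\in\Gamma}\rel(g)\times\rel(\bar g).
\]
Here each $g\in\Gamma$ is a heavy gate of $C$ with no heavy input, and $\var(\bar g)=\var(r)\setminus\var(g)$. The factor $\bar g$ is omitted if this set is empty.
\end{lemma}

\begin{proof}
A \emph{parse tree} of a gate is obtained by following one input of each $\uplus$-gate and both inputs of each $\times$-gate. Determinism is equivalent to the condition that distinct parse trees of a gate always give distinct partial assignments.

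A \emph{descent} is a path from $r$ that moves from a $\uplus$-gate to any input, and from a $\times$-gate to its first heavy input. All its gates are heavy. Let $\Gamma$ be the set of ends of maximal descents. Each parse tree of $r$ contains exactly one maximal descent.

We define $\bar g$ top-down for every gate $g$ on a descent. If $\var(g)=\var(r)$, the descent to $g$ passes only through $\uplus$-gates and is unique by determinism; we then treat $\bar g$ as an omitted factor. Otherwise, $\bar g$ is a union with one input for each descent step from a gate $h$ to $g$. This input is $\bar h$ if $h$ is a $\uplus$-gate, and $\bar h\times g'$ if $h$ is the product of $g$ and $g'$. We add $O(|C|)$ gates and edges, with the stated variable sets.

By induction, a parse tree of $\bar g$ describes a descent to $g$ together with a parse tree of each input $g'$ bypassed at a $\times$-gate. So pairs of parse trees of $g$ and $\bar g$ correspond bijectively to the parse trees of $r$ whose maximal descent visits $g$, and the correspondence preserves the partial assignment. Two parse trees of $\bar g$ with the same value would thus give two such trees of $r$. Hence the new gates are deterministic. Grouping the parse trees of $r$ by the end of their maximal descent gives the identity.
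\end{proof}

\paragraph{The algorithm.}
If the output gate is light, use Lemma~\ref{lem:get} together with Lemma~\ref{lem:search}. Otherwise, apply Lemma~\ref{lem:factor} to it, and recurse on each heavy gate $\bar g$ in a fresh copy of the extended circuit.

A call at depth $i\ge0$ concerns a heavy gate whose variables are disjoint from those of the $i$ heavy gates already split off. Hence $i+1\le\nu$. There are therefore $O(|C|^{\nu-1})$ calls, each on a circuit of size $O(|C|)$. We preprocess all these circuits by Lemma~\ref{lem:get}, in total time $O(|C|^\nu)$.

Each gate that was split off is an input gate or a product of two light gates. We have thus partitioned the answers into $O(|C|^\nu)$ \emph{terms}, each a product of at most $n$ light gates and input gates. Apply Lemma~\ref{lem:search}, where an item is a term together with a position in the list of each factor. The seeds have all positions equal to $1$, and $\Succ$ increases one position by $1$ in every possible way. Such a step cannot increase the score, since $w$ respects the variable set of each light factor. This proves the upper bound.

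\paragraph{The lower bound.}
Let $Y_1,\dots,Y_\nu\notin\cS$ be disjoint. Consider the query stating that the variables within each $Y_i$ are equal and that all other variables are at the root. Its set $H$ of answers has $N^\nu$ elements and a circuit of size $O(N)$.

Number the nodes from $1$ to $N$, and choose a \emph{leader} $y_i\in Y_i$ for each $i$. Put $a(x_j)=(2N)^j$ for each non-leader $x_j$, and $a(y_i)=-\sum_{x\in Y_i\setminus\{y_i\}}a(x)$. Define
\[
L(\alpha)=\sum_{[x\to d]\in\alpha}a(x)\,d.
\]
Then $L$ is constant on $H$.

We claim that $L$ is injective on $D^Y$ for each $Y\in\cS$. Suppose $L(\alpha)=L(\beta)$, and let $\Delta=\alpha-\beta$, extended by $0$ outside $Y$. Let $\Delta'(x)=\Delta(y_i)$ for $x\in Y_i$, and $\Delta'(x)=0$ outside the sets $Y_i$. Then
\[
\sum_{x_j\text{ non-leader}}(2N)^j\bigl(\Delta(x_j)-\Delta'(x_j)\bigr)=0.
\]
The differences in parentheses are integers of absolute value less than $2N$, so all vanish. Thus $\Delta$ is constant on each $Y_i$ and zero elsewhere. Since $\cS$ is closed under subsets, $Y$ contains no $Y_i$. Hence $\Delta=0$.

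Let $w_0=2L$, and obtain $w_\tau$ by adding $1$ at $\tau\in H$. Take $Y\in\cS$, so that $Y\ne X$, and distinct $\alpha,\beta\in D^Y$ with $w_\tau(\alpha)\le w_\tau(\beta)$. By injectivity, $L(\alpha)+1\le L(\beta)$, and so
\[
w_\tau(\alpha\times\sigma)\le2L(\alpha\times\sigma)+1<2L(\beta\times\sigma)\le w_\tau(\beta\times\sigma).
\]
Thus $w_\tau$ satisfies $\cS$, and Lemma~\ref{lem:needle} completes the proof of Theorem~\ref{thm:circ}.

\section{Ranked Enumeration for MSO under Monotone Ranking Functions}\label{sec:mso}

We now turn to the main theorem. Results~\ref{res:main} and~\ref{res:sky} are its case $M=X$.

\begin{theorem}\label{thm:main}
From an MSO query $\Phi$ on trees with free first-order variables $X$, and a set $M\subseteq X$, one can compute an integer $e\le|X\setminus M|+\lfloor|M|/2\rfloor$ such that:
\begin{enumerate}
\item[(a)] For $M$-monotone ranking functions, $\Enum$ for $\Phi$ can be solved deterministically with preprocessing $O(N+N^e)$ and delay $O(\log(K+2))$.
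\item[(b)] If $e\ge1$, finding a best answer with probability $2/3$ requires $\Omega(N^e)$ oracle calls, in the worst case over trees with at most $N$ nodes and $M$-monotone functions.
\item[(c)] If $\Phi$ is satisfiable, the maximum size of the skyline of the answers, over trees with at most $N$ nodes and orders $(\le_x)_{x\in M}$, is $\Theta(N^e)$.
\end{enumerate}
\end{theorem}

Fix $\Phi$, $M$, and an automaton for $\Phi$ with state set $Q$. We define $e$ in Section~\ref{sec:ladders} using pumping patterns called ladders, and prove the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:ramsey} finds a ladder in every large family of partial assignments. Sections~\ref{sec:preproc} and~\ref{sec:enum} describe the two phases of the algorithm.

\subsection{Ladders and the Exponent}\label{sec:ladders}

For a proper descendant $v$ of $u$, the \emph{segment} $T[u,v)$ is the set $T_u\setminus T_v$. The \emph{effect} $\eff(s,\alpha)\colon Q\to Q$ of a segment $s=T[u,v)$ maps the state at $v$ to the state at $u$, when $s$ is annotated by $\alpha\on s$. Effects of consecutive segments compose. Replacing disjoint annotated segments by others with the same effects preserves acceptance.

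\begin{lemma}\label{lem:index}
After preprocessing $O(N)$, we can compute lowest common ancestors and effects, and test whether an assignment is an answer, in constant time.
\end{lemma}

\begin{proof}
For lowest common ancestors, see~\cite{HT}. Run the automaton with the empty annotation. Build a forest on $T\times Q$ in which the parent of $(v,q)$ is $(u,q')$, where $u$ is the parent of $v$, and $q'$ is the state of the unannotated node $u$ when $v$ has state $q$ and its sibling keeps its state from the run. Then $\eff(T[u,v),\emptyset)(q)$ is the unique $q'$ such that $(u,q')$ is an ancestor of $(v,q)$. Depth-first numbering lets us find it in constant time.

Given a segment and an annotation, close the two ends and the annotated nodes under lowest common ancestors. This gives $O(1)$ nodes. Compute their states bottom-up, crossing the unannotated parts as above. Answers are tested in the same way.
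\end{proof}

\begin{definition}\label{def:ladder}
A \emph{ladder} on a nonempty set $Y\subseteq X$ consists of consecutive segments $s_i=T[u_i,u_{i+1})$ and \emph{rungs} $\rho_i\colon Y\to s_i$, for $-n\le i\le n$, and a \emph{direction} $\delta\colon Y\to\{-1,0,1\}$. We require that $\delta(x)=0$ exactly when $x\notin M$. For each $Z\subseteq Y$, we also require that $f_Z:=\eff(s_i,\rho_i|_Z)$ is independent of $i$ and satisfies
\[
f_\emptyset\circ f_Z=f_Z\circ f_\emptyset=f_Z.
\]
The \emph{region} of the ladder is the union of its segments, and $\rho_0$ is its \emph{middle rung}. A partial assignment \emph{sits on} the ladder if its singletons with a value in the region are exactly those of $\rho_0$.
\end{definition}

A \emph{shift} is a map $j$ on $Y$ with $j(x)\in\{0,\delta(x),2\delta(x),\dots,n\delta(x)\}$. We \emph{apply} it to an assignment sitting on the ladder by moving each $x\in Y$ to $\rho_{j(x)}(x)$. The \emph{pattern} of an integer-valued map on $Y$ is the list $Z_1,\dots,Z_t$ of its nonempty level sets, by increasing value. After a shift with this pattern, the effect of the region is
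\begin{equation}\label{eq:pattern}
f_{Z_1}\circ\dots\circ f_{Z_t},
\end{equation}
because the factors $f_\emptyset$ are absorbed. In particular, the effect depends only on the pattern.

\begin{definition}\label{def:exponent}
A \emph{blocked system} of size $r$ consists of a tree, an answer $\tau$, and $r$ ladders with disjoint regions on which $\tau$ sits, with the following property: applying one shift per ladder never gives an answer, unless all the shifts are zero. The \emph{exponent} $e$ is the largest size of a blocked system, or $0$ if $\Phi$ is unsatisfiable.
\end{definition}

Counting independent pumping sites is the usual way to determine a degree of growth~\cite{WS,Boj,GLN}. Here the sites must also be \emph{jointly} impossible to improve. The parity query of Section~\ref{sec:appl} shows why they cannot be tested one at a time.

Call a ladder \emph{uniform} if $\delta$ is constant and nonzero. In that case $\delta$ is a nonzero shift with the same pattern as the zero shift, so applying it to an answer gives an answer. Hence no ladder of a blocked system is uniform. Each of them therefore has at least two variables or a variable outside $M$. Their variable sets are disjoint, which gives $e\le|X\setminus M|+\lfloor|M|/2\rfloor$.

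For each $r\le n$, an MSO sentence expresses that a tree carries a blocked system of size $r$. Indeed, there are finitely many choices of variable sets, directions, maps $f_Z$ and shifts; the system is described by boundedly many nodes; and effects are MSO-definable. Testing these sentences for satisfiability computes $e$.

\subsection{Lower Bounds}\label{sec:lower}

\begin{lemma}\label{lem:pump}
If $e\ge1$, then for every $m$ there are a tree of size $O(m)$ and orders for which the skyline has at least $m^e$ elements.
\end{lemma}

\begin{proof}
Take a blocked system with answer $\tau$ and ladders on $Y_1,\dots,Y_e$. Replace each region by $m$ stacked copies of its middle segment. For $x\in Y_i$, let $x[k]$ be the copy of $\tau(x)$ in the $k$-th copy from the top. For $\mathbf k\in\{1,\dots,m\}^e$, let $\tau_{\mathbf k}$ map each $x\in Y_i$ to $x[k_i]$ and agree with $\tau$ on the other variables. By~\eqref{eq:pattern}, these are $m^e$ answers.

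For $x\in M\cap Y_i$, rank the nodes $x[k]$ above all others, by increasing $\delta(x)k$. For any other $x\in M$, make $\tau(x)$ the greatest node.

Suppose that $\tau'$ dominates $\tau_{\mathbf k}$. Then they agree outside the sets $Y_i$. For $x\in Y_i$, we have $\tau'(x)=x[k_i+j(x)]$, where $j(x)$ is zero or has sign $\delta(x)$. Moreover, $j$ is not identically zero. On each $Y_i$, renumber the positive values of $j$ as $1,2,\dots$ and the negative ones as $-1,-2,\dots$, preserving their order. This gives shifts of the original ladders with the same patterns, not all zero. Since the system is blocked, applying them does not give an answer. The regions have the same effects under $\tau'$, so $\tau'$ is not an answer either.
\end{proof}

This proves the lower bound in Theorem~\ref{thm:main}(c), which is trivial for $e=0$. For (b), let $H$ be the skyline given by the lemma. For $x\in M$, let $w_0([x\to d])$ be the position of $d$ in $\le_x$. Give score $1$ to every assignment that dominates a member of $H$, and score $0$ to everything else. All answers have score $0$. For $\tau\in H$, obtain $w_\tau$ by raising the score of $\tau$ to $1$. The assignments of score $1$ then form an upward-closed set, so $w_\tau$ is $M$-monotone. Lemma~\ref{lem:needle} proves (b).

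\begin{remark}
We may also give the members of $H$ arbitrary distinct scores in $(0,1)$. Sorting them takes $\Omega(|H|\log|H|)$ comparisons. So for $e\ge1$, an algorithm that only compares scores and has preprocessing $O(N^e)$ must have worst-case delay $\Omega(\log N)$.
\end{remark}

\subsection{Finding Ladders}\label{sec:ramsey}

From now on, a tree $T$ and orders $(\le_x)_{x\in M}$ are given. A ladder is \emph{sorted} if $\rho_i(x)<_x\rho_{i'}(x)$ whenever $\delta(x)i<\delta(x)i'$. Applying a nonzero shift of a sorted ladder to $\tau$ gives an assignment that dominates $\tau$.

\begin{lemma}\label{lem:ramsey}
For every $b$ there is a constant $\ram(b)$, independent of the tree and the orders, with the following property. If $U$ is a set of at most $b$ nodes and $\cG$ is a set of more than $\ram(b)$ partial assignments, then some member of $\cG$ sits on a sorted ladder whose region avoids $U$. If $|\cG|$ and $b$ are bounded by constants, we can find this member and this ladder in constant time.
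\end{lemma}

\begin{proof}
We pass to a subfamily several times. Each time, the size of the subfamily tends to infinity with $|\cG|$, uniformly in the tree and the orders.

First keep members with the same support $W$. Some $x\in W$ takes many distinct values on them. Keep one member for each value, and let $V$ be the set of these values.

Walk down from the root, always entering a child whose subtree contains the most nodes of $V$, until no child subtree meets $V$. The walk ends at some $z\in V$. In one step, the number of nodes of $V$ in the current subtree goes from $k$ to at least $(k-1)/2$. It therefore drops at least $\log_2(|V|+1)-1$ times. We obtain nodes $v_1,\dots,v_m$ of the path, from top to bottom, and members $\alpha_1,\dots,\alpha_m$, such that $v_i$ is the lowest common ancestor of $\alpha_i(x)$ and $z$.

Color each pair $i<j$ by the following finite data:
\begin{itemize}
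\item the effect $\eff(T[v_i,v_j),\emptyset)$;
\item for each $y\in W$, whether $\alpha_j(y)\in T_{v_i}$, and whether $\alpha_i(y)\in T_{v_j}$;
\item for each $y\in W\cap M$, whether $\alpha_i(y)<_y\alpha_j(y)$.
\end{itemize}
By Ramsey's theorem, we may assume after renumbering that all pairs have the same color. The common effect $\eta$ satisfies $\eta\circ\eta=\eta$.

Let $Y$ consist of those $y\in W$ for which $\alpha_j(y)\in T_{v_i}$ and $\alpha_i(y)\notin T_{v_j}$ whenever $i<j$. It contains $x$. For $1<i<m$, we have
\begin{equation}\label{eq:place}
\alpha_i(y)\in T[v_{i-1},v_{i+1})\ \text{ if }y\in Y,
\qquad
\alpha_i(y)\notin T[v_1,v_m)\ \text{ if }y\in W\setminus Y.
\end{equation}
For the second statement, note that one of the two conditions defining $Y$ fails for all pairs. Thus $\alpha_i(y)\notin T_{v_1}$ or $\alpha_i(y)\in T_{v_m}$.

For $4k+1\le m$, consider the segment $T[v_{4k-3},v_{4k+1})$ with rung $\alpha_{4k-1}|_Y$. By~\eqref{eq:place}, this rung takes its values in $T[v_{4k-2},v_{4k})$. So the effect under its restriction to any $Z\subseteq Y$ has the form $\eta\circ g\circ\eta$, and equals $\eta$ when $Z=\emptyset$. Put $L=(b+1)(2n+1)$. By the pigeonhole principle, there are indices $k_1<\dots<k_{L+1}$ that give the same effect for each $Z$.

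For $l\le L$, extend the segment with index $k_l$ down to $v_{4k_{l+1}-3}$. The added part is empty or has effect $\eta$, so the effects do not change. The $L$ segments are now consecutive, and we split them into $b+1$ ladders with disjoint regions. For $y\in Y\cap M$, put $\delta(y)=1$ if the color says $\alpha_i(y)<_y\alpha_j(y)$, and $\delta(y)=-1$ otherwise. Distinct rungs use distinct nodes, so the ladders are sorted. One of them avoids $U$. By~\eqref{eq:place}, the member that provides its middle rung sits on it.

The rungs are restrictions of members of $\cG$, and the ends of the segments are lowest common ancestors of values of these members. For bounded $|\cG|$ and $b$, we can try all candidates and test them using Lemma~\ref{lem:index}.
\end{proof}

\subsection{Preprocessing Phase}\label{sec:preproc}

Our aim is to provide $e+1$ disjoint sorted ladders for all but $O(N^e)$ answers. Such an answer can be improved by Definition~\ref{def:exponent}. To invert the improvement later, we also need each singleton to occur in few middle rungs. After building the index of Lemma~\ref{lem:index}, we proceed in three steps.

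\paragraph{First step: decomposing the tree.}
The \emph{boundary} $\partial P$ of $P\subseteq T$ is the set of nodes $u$ such that exactly one of $u$ and its parent lies in $P$. The root belongs to $\partial P$ if and only if it belongs to $P$. We use three immediate facts.
\begin{itemize}
\item A node is in $P$ if and only if an odd number of its ancestors, itself included, are in $\partial P$.
\item The boundary of a symmetric difference is the symmetric difference of the boundaries.
\item A segment that meets $P$ and avoids $\partial P$ is contained in $P$.
\end{itemize}
We represent sets by their boundaries. Membership then takes constant time when the boundary has bounded size.

A \emph{decomposition} of $A\subseteq T$ is a binary tree of subsets called \emph{pieces}. Its root is $A$, its leaves have one element, and every other piece is the disjoint union of its two children. Its \emph{width} is the largest size of the boundary of a piece. The empty set has an empty decomposition. The next lemma is a version of Frederickson's topology trees~\cite{Fred}.

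\begin{lemma}\label{lem:decomp}
In time $O(N)$ we can build a decomposition $\cB_0$ of $T$ of height $O(\log N)$ and width at most $4$.
\end{lemma}

\begin{proof}
Maintain a partition of $T$ into connected sets whose quotient tree has maximum degree at most $3$, starting with single nodes. If the quotient has $m\ge2$ vertices, at least $m/2$ have degree at most $2$. So at least $m/4$ edges have such an endpoint. A maximal matching among these edges has at least $m/20$ edges. Merge the matched pairs; degrees remain at most $3$. There are $O(\log N)$ rounds, whose costs decrease geometrically. The boundary of a piece has one node per edge leaving it, and possibly the root of $T$.
\end{proof}

We will need to delete pieces. Given a decomposition $\cB$ of $A$ and a piece $P$, define a decomposition $\cB-P$ of $A\setminus P$ as follows. If $P=A$, it is empty. Otherwise, let $P'$ be the parent of $P$ and $S$ its sibling. Join $\cB-P'$ and the subtree of $\cB$ at $S$ under a new root $A\setminus P$. If $\cB-P'$ is empty, take the subtree at $S$ alone.

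Every new piece has the form $A\setminus P''$ for a piece $P''$ of $\cB$, so the width at most doubles. The height also at most doubles. We never make more than $e\le n$ successive deletions. Hence all our decompositions have height $O(\log N)$ and width at most $b:=2^{n+2}$.

Each step of the definition creates at most one piece and shares existing subtrees. Thus we can build \emph{all} decompositions $\cB-P$ in total time $O(N)$. We can build a \emph{single} one in time $O(\log N)$, given the path from the root to $P$.

\paragraph{Second step: groups and events.}
To each piece $P$ we attach a bounded set $\cG(P)$ of nonempty partial assignments with values in $P$, called \emph{groups}, and a bounded set of \emph{events}. The procedure is in the spirit of reduction by the sunflower lemma~\cite{ER}, with Lemma~\ref{lem:ramsey} in its place. Define constants
\[
c_j=\ram\bigl(b+n(c_1+\dots+c_{j-1})\bigr)\qquad(1\le j\le n).
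\]
If $P=\{d\}$, initialize $\cG$ with the $n$ singletons $[x\to d]$. If $P$ has children $P'$ and $P''$, initialize it to $\cG(P')\cup\cG(P'')$. Then, for $j=1,\dots,n$, repeat the following while $\cG$ has more than $c_j$ groups of size $j$.
\begin{enumerate}
\item Let $U$ consist of $\partial P$ and all values of the groups of size less than $j$.
\item By Lemma~\ref{lem:ramsey}, find a group $\alpha$ of size $j$ that sits on a sorted ladder $\lambda$ whose region avoids $U$. Record the event $(P,\alpha,\lambda)$.
\item Remove $\alpha$ from $\cG$. For each remaining group $\beta$ whose support is disjoint from that of $\alpha$, add the group $\alpha\times\beta$.
\end{enumerate}
The final set is $\cG(P)$. All choices follow a fixed deterministic rule.

Stage $j$ only creates groups of size greater than $j$. So during this stage there are at most $c_i$ groups of each size $i<j$, and Lemma~\ref{lem:ramsey} applies. The initial set has bounded size. The number of iterations in a stage is at most the number of groups at its start, and each iteration at most doubles the number of groups. Hence the procedure takes constant time, and $|\cG|$ never exceeds some constant $c$. We run it whenever a piece is created, which preserves the time bounds of the first step.

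In every event $(P,\alpha,\lambda)$, the region of $\lambda$ meets $P$ and avoids $\partial P$. It is therefore contained in $P$. We need two further properties.

\begin{claim}\label{cl:cover}
Let $\gamma$ be a partial assignment with values in a piece $P$. Then $\gamma$ is a product of zero or more groups of $\cG(P)$, or there is an event $(P',\alpha,\lambda)$, at $P$ or below it, such that $\gamma\on P'=\alpha$.
\end{claim}

\begin{proof}
Suppose that there is no such event. Then $\gamma$ is a product of groups of the initial set $\cG$. This is clear at a leaf, and otherwise follows by induction from the restrictions of $\gamma$ to the two children. Suppose that an iteration removes a factor $\alpha$ of this product. We have $\gamma\ne\alpha$, since otherwise the recorded event would be as in the statement. So there is another factor $\beta$, and we can replace the two by the new group $\alpha\times\beta$.
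\end{proof}

\begin{claim}\label{cl:load}
In any one of our decompositions, each singleton belongs to the middle rung of at most $nc$ events.
\end{claim}

\begin{proof}
Fix $t=[x\to d]$. Only the pieces containing $d$ matter. They form a path, and we follow the successive sets $\cG$ along it, from the leaf upwards. Let $\ell$ be the least size of a current group containing $t$, or $\infty$ if there is none.

Groups coming from a sibling do not contain $t$. A newly created group containing $t$ strictly includes an earlier group containing $t$, so its size exceeds the previous value of $\ell$. Therefore $\ell$ never decreases, and once $\ell=j$, no further group of size $j$ containing $t$ is created.

Consider an event of stage $j$ whose middle rung contains $t$. Its region contains $d$ and avoids the values of all smaller groups. Thus $\ell=j$ at that moment, and the event removes a group of size $j$ containing $t$. This happens at most $c$ times for each $j$.
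\end{proof}

\paragraph{Third step: computing the seeds.}
For $0\le k\le e+1$, a \emph{trace} of length $k$ is a sequence of events $(P_i,\alpha_i,\lambda_i)$, for $1\le i\le k$, where the $i$-th event belongs to $\cB_{i-1}$ and $\cB_i=\cB_{i-1}-P_i$. The pieces $P_i$ are pairwise disjoint. An assignment $\tau$ \emph{follows} the trace if $\tau\on P_i=\alpha_i$ for all $i$. In that case, it sits on all the ladders $\lambda_i$, and their regions are disjoint.

A \emph{seed} is an answer of the form
\[
\alpha_1\times\dots\times\alpha_k\times\gamma,
\]
where the $\alpha_i$ come from a trace of length $k\le e$, and $\gamma$ is a product of groups of the root of $\cB_k$. If $\cB_k$ is empty, so is $\gamma$.

\begin{claim}\label{cl:seeds}
There are $O(N^e)$ seeds, and they can be computed in time $O(N+N^e)$. Every other answer follows a trace of length $e+1$.
\end{claim}

\begin{proof}
A decomposition has $O(N)$ events, so there are $O(N^k)$ traces of length $k$. For each trace of length $k<e$, build all decompositions $\cB_k-P$ in time $O(N)$. This gives the decompositions of all traces of length at most $e$ in total time $O(N+N^e)$. Each trace has $O(1)$ candidates for $\gamma$, which we test by Lemma~\ref{lem:index}.

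Now let $\tau$ be an answer that is not a seed, and suppose that it follows a trace of length $k\le e$. Its restriction to $T\setminus(P_1\cup\dots\cup P_k)$ is not a product of groups of the root of $\cB_k$. Claim~\ref{cl:cover} then extends the trace by one event that $\tau$ also follows. Start with the empty trace and repeat.
\end{proof}

\subsection{Enumeration Phase}\label{sec:enum}

It remains to provide the procedure $\Succ$ of Lemma~\ref{lem:search}. We cannot afford to list the traces of length $e+1$. Instead, we recover the relevant ones from each answer that is output.

\paragraph{The operation $\Succ$.}
A trace is \emph{anchored} in an answer $\tau'$ if each of its middle rungs shares a singleton with $\tau'$. To compute $\Succ(\tau')$, consider every trace of length $k\le e$ anchored in $\tau'$. Extend it by each event of $\cB_k$ whose piece contains a value of $\tau'$. For each extended trace, overwrite $\tau'$ successively with its $k+1$ middle rungs, and return the result if it is an answer.

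\begin{claim}\label{cl:time}
The list $\Succ(\tau')$ can be computed in time $O(\log N)$.
\end{claim}

\begin{proof}
Given an anchored trace and its decomposition $\cB_k$, walk down from the root to those values of $\tau'$ that it contains. This visits $O(\log N)$ pieces. It finds all the events to be considered, and each is processed in constant time by Lemma~\ref{lem:index}.

These events include all those whose middle rung shares a singleton with $\tau'$. By Claim~\ref{cl:load}, there are at most $n^2c$ of the latter. If $k<e$, build the next decomposition for each of them in time $O(\log N)$, and recurse. The recursion has bounded depth and bounded branching.
\end{proof}

\begin{claim}\label{cl:parent}
Every answer $\tau$ that is not a seed belongs to $\Succ(\tau')$ for some answer $\tau'$ that dominates it.
\end{claim}

\begin{proof}
By Claim~\ref{cl:seeds}, $\tau$ follows a trace with ladders $\lambda_1,\dots,\lambda_{e+1}$.

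Suppose first that some $\lambda_{k+1}$ is uniform. Obtain $\tau'$ by applying its direction as a shift. By~\eqref{eq:pattern}, $\tau'$ is an answer. It dominates $\tau$ because the ladder is sorted. It contains the middle rungs of $\lambda_1,\dots,\lambda_k$ and has a value in $P_{k+1}$. So $\Succ(\tau')$ considers the first $k+1$ events of the trace, and overwriting gives back $\tau$.

Suppose now that no ladder is uniform. There is no blocked system of size $e+1$, so there are shifts, not all zero, that turn $\tau$ into an answer. We modify them so that each takes the value $0$ somewhere. Consider a shift $j$ that does not. Then $\delta$ is nowhere zero, and it takes both signs because the ladder is not uniform. Hence $j$ has both positive and negative values. Replace its least positive value by $0$ wherever it occurs. The result is a shift with the same pattern, and it is still nonzero.

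Let $\tau'$ be obtained by applying the modified shifts. By~\eqref{eq:pattern} it is an answer, and it dominates $\tau$. It keeps a singleton of every middle rung. Thus the first $e$ events form a trace anchored in $\tau'$, and $P_{e+1}$ contains a value of $\tau'$. Again, overwriting gives back $\tau$.
\end{proof}

Dominance is acyclic. By repeated use of Claim~\ref{cl:parent}, every answer is therefore reached from a seed by $\Succ$ steps in which each answer dominates the next. For the orders induced by an $M$-monotone function, scores do not increase along these steps. Lemma~\ref{lem:search}, together with Claims~\ref{cl:seeds} and~\ref{cl:time}, proves Theorem~\ref{thm:main}(a).

Claim~\ref{cl:parent} also shows that the skyline consists of seeds. This gives the upper bound in (c), and completes the proof of Theorem~\ref{thm:main}.

\section{Applications}\label{sec:appl}

In this section we take $M=X$.

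\paragraph{Queries with linear preprocessing.}
The following is immediate from Theorem~\ref{thm:main}.

\begin{corollary}
An MSO query with free first-order variables admits linear preprocessing and logarithmic delay for all monotone ranking oracles if and only if $e\le1$. This is decidable, and always holds when $n\le3$.
\end{corollary}

Both extreme exponents occur. The query stating that all variables are distinct has $\Theta(N^n)$ answers but exponent $0$, since shifting one variable by one step moves it to an unused node. The query $x_1=y_1\wedge\dots\wedge x_k=y_k$ has exponent $k=n/2$: if $\le_{y_i}$ is the reverse of $\le_{x_i}$ for each $i$, then all $N^k$ answers are in the skyline.

\paragraph{Comparison with factorization.}
A \emph{box} is a product of unary relations. For monotone functions, the algorithm of Section~\ref{sec:circ} partitions the answers into boxes and pays for each of them. Filiot and Tison~\cite{FT} studied queries that are finite unions of Cartesian products, and showed that this property is decidable. One might expect the number of boxes to determine the complexity of ranked enumeration. It does not, even if the boxes may overlap.

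\begin{proposition}
Let $\Phi_k(x_1,y_1,\dots,x_k,y_k)$ state that $x_i\ne y_i$ holds for an even number of indices $i$. Writing its set of answers as a union of boxes requires at least $N^k$ boxes, but its exponent is at most $1$.
\end{proposition}

\begin{proof}
There are $N^k$ answers that satisfy all $k$ equalities. A box containing two of them also contains an assignment that violates exactly one equality. This proves the first statement.

Now let an answer sit on two ladders with disjoint regions, and choose one variable from each. Shifting either variable by one step moves it to an unused node. If one of them differs from its partner, shift only that variable; no equality changes. Otherwise, both coincide with their partners, so they belong to different pairs. Shifting both breaks exactly two equalities. In each case we obtain an answer, so no blocked system has two or more ladders.
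\end{proof}

\paragraph{Bounded treewidth.}
The classification transfers to graphs, with an exponent that also depends on the width.

\begin{corollary}
For every $k$ and every MSO query on graphs with $n$ free vertex variables, one can compute $e\le n/2$ such that Theorem~\ref{thm:main}(a)--(c) hold for monotone ranking functions on graphs of treewidth at most $k$, where $N$ counts vertices.
\end{corollary}

\begin{proof}
We use the standard tree encodings~\cite{Bod,FFG}. Each graph of treewidth at most $k$ is encoded in linear time by a tree of linear size, with each vertex represented by one node. The query translates effectively to an MSO query that has the same answers on valid encodings and no answers on other trees. Let $e$ be its exponent.

Our algorithm uses only the orders and the scores of answers, so we can run it after extending the orders arbitrarily to the nodes that represent no vertex. Conversely, the trees of Lemma~\ref{lem:pump} have answers, so they encode graphs with $O(m)$ vertices. Restricting the orders and the ranking functions to these vertices gives the lower bounds.
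\end{proof}

\section{Conclusion}\label{sec:concl}

For a fixed MSO query with free first-order variables, monotone ranking oracles allow logarithmic delay after preprocessing proportional to the size of the tree plus the largest possible skyline. The latter grows with a computable integer exponent, and this cost cannot be avoided in the worst case. For every downward-closed weakening of subset-monotonicity, we also found the optimal exponent over all circuits with a constant number of variables.

Several questions remain. For guarantees that contain sets of two or more variables, Theorem~\ref{thm:circ} is tight only for the worst query. We do not know whether each query has an integer exponent in that setting. Our lower bounds concern oracles, so a particular function such as the median may be easier. The constants, which come from automata and from Ramsey's theorem, are very large, and we have not determined the complexity of computing $e$ from an automaton. Finally, our proofs use a bounded number of first-order variables throughout, and do not cover free set variables or updates.

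\end{document}
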